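\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hspace*{\fill}\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Adversarial Fragility under Nonlinear Compression:\\ The $\sqrt{M/N}$ Law for Exact Feature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Yi, Xu and Mudumbai showed that if a classifier compresses $N$ inputs to $M$ features with a Gaussian matrix $A$, an attacker can reproduce the features of a target with a perturbation of about $\sqrt{M/N}$ times the distance to that target. We prove this law, globally and with exact equality of features, for two large families of nonlinear compression functions. The signals have equal energy and the function is randomly oriented. For $Ay+g(y)$, with $g$ any $L$-Lipschitz map, the factor is $O\big(\sqrt{(M/N)\log(2+L/\sqrt N)}\big)$, which is optimal, logarithm included. For any polynomial map of degree $D$, with no condition on its coefficients, the factor is $O(\sqrt{MD/N})$, and $D^{1/3}\sqrt{M/N}$ can be necessary. Tolerance to large random noise extends as well. We also show that the law fails for general ReLU networks, already when $M=2$.
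\end{abstract}

\section{Introduction}
Learned classifiers often withstand strong random noise and yet are misled by tiny perturbations chosen by an adversary. Experiments show that the adversary can do more than change a label: a slightly modified image can be given nearly the same internal representation as an unrelated one \cite{sabour}. Xie, Yi, Xu and Mudumbai \cite{xie} attribute such fragility to compression. Their main theorem treats a classifier that sees its input $y\in\R^N$ only through $Ay$, where $A$ is an $M\times N$ Gaussian matrix. The cost of imitating a target then shrinks by the factor $\sqrt{M/N}$, and the tolerance to noise grows by the inverse factor. For nonlinear compression, their second theorem compares worst-case and average sensitivity under infinitesimal perturbations. It does not show that a target can be reached.

Other explanations of fragility rest on (a) curvature assumptions on the decision boundary \cite{fawzi16}, (b) the analysis of particular networks and data models \cite{gao,ds,mw,dm}, or (c) concentration of measure \cite{fawzi18,shafahi,daniely}. These results concern a change of the predicted class, often the sign of one output. Approach (c) allows arbitrary classifiers, and Daniely \cite{daniely} applies it to random functions with a rotation-invariant law, which is also our setting. It reaches a set of measure $p$ at relative cost $\sqrt{\log(1/p)/N}$. But the inputs whose features equal those of a target form a \emph{fiber} of the compression function, and a fiber usually has measure zero.

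The closest general result on fibers is Gromov's waist theorem \cite{gromov}. It implies that a continuous map from the unit sphere of $\R^N$ to $\R^M$ has \emph{one} fiber within $O(\sqrt{M/N})$ of most points. A targeted attack needs this for the fiber through the target. Alpert and Guth \cite{ag} showed that for $M\ge2$ most fibers can be small. Lui et al.\ \cite{lui} give volume bounds for most fibers of networks whose linear layers are all surjective, and Klartag \cite{klartag} bounds the neighborhoods of complex-analytic sets in terms of their distance from the origin.

In this paper we show that typical fibers are close to typical points for (a) every Lipschitz map plus a Gaussian linear term, which may be very small, and (b) every real polynomial map. The bounds do not involve the decision rule or the number of labels. We know of no earlier bound of this kind for either family. The proof is information-theoretic: if the features reveal little about each coarse version of a signal, then conditioning on them moves the signal only a short distance.

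\section{Problem Statement}
We use the model of \cite{xie}. A classifier bases its decision on $h(y)$, where $h:\R^N\to\R^M$ is a continuous compression function. The signal $x$ has label $1$, and $c_i$ is the codeword with label $i$ nearest to $x$. Let $\mathcal S_i$ be the open ball of radius $r$ about $c_i$. An input $y$ is accepted as label $i$ when $h(y)\in h(\mathcal S_i)$. The effective distance from $x$ to a target $t$ is
\[
d(x,t)=\min\{\norm w: h(x+w)=h(t)\},
\]
where $\norm\cdot$ is the $\ell_2$ norm. No decision rule based on $h$ can tell such an $x+w$ from $t$.

As in \cite{xie}, the signals are fixed and $h$ is random. We call a random function $h$ \emph{isotropic} if $h(U\,\cdot)$ has the law of $h$ for every orthogonal matrix $U$. Any network whose input enters through an independent Gaussian layer is isotropic. So is $h_0(U\,\cdot)$, for a fixed $h_0$ and a uniformly random $U$. Our results therefore also apply to a fixed, trained nonlinear map and a randomly oriented pair of signals. We consider two types of compression.
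\begin{itemize}
\item[(L)] $h(y)=Ay+g(y)$. Here $A\in\R^{M\times N}$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $g$ is isotropic, $L$-Lipschitz and independent of $A$.
\item[(P)] $h$ is isotropic, and its coordinates are polynomials of degree at most $D$, where $D\ge1$.
\end{itemize}
The compression function in \cite[Theorem 1]{xie} is of both types, with $L=0$ and $D=1$.

A nonlinear $h$ can measure the energy of its input, as $h(y)=\norm y^2$ does, and then $d(x,t)\ge|\norm t-\norm x|$. We therefore work mainly with signals of equal norm. Throughout, $C,c$ denote positive absolute constants that may change from line to line, and logarithms are natural.

\section{Theoretical Analysis}
For a confidence parameter $u\ge1$, put
\[
K=\begin{cases}M\log(2+L/\sqrt N)+u&\text{for type (L)},\\ MDu&\text{for type (P)}.\end{cases}
\]

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $h$ be of type (L) or (P), and let $\eta=C_0\sqrt{K/N}$. For fixed signals, each statement below holds with probability at least $1-e^{-u}$.\\
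1) If $\norm x=\norm t$, there is a perturbation $w$ with
\[
h(x+w)=h(t),\qquad \norm{x+w}=\norm x,\qquad \norm w\le\eta\norm{t-x}.
\]
For $t=c_i$, the input $x+w$ is accepted as label $i$.\\
2) Let $w$ be any noise independent of $h$ with $\norm w\le l$, and let $y$ be $x+w$ rescaled to norm $\norm{c_1}$. If $l<r/(2\eta)-\norm{x-c_1}$, then $y$ is accepted as label $1$.\\
3) For arbitrary $x$ and $t$, we have $d(x,t)\le2\eta\norm{t-x}+|\norm t-\norm x|$.
\end{theorem}

For type (L) with $L=O(\sqrt N)$ and $u=M$, we obtain the attack size $\sqrt{M/N}\,\norm{c_i-x}$ and the noise level $r\sqrt{N/M}$ of \cite{xie}, up to constants, with failure probability $e^{-M}$. The nonlinear part may also dominate. Adding a Gaussian linear term of operator norm about $N^{-10}$ to any isotropic $1$-Lipschitz network gives $\eta=O(\sqrt{M\log N/N})$.

The theorem asserts the existence of an attack and gives no algorithm. We do not extend the sharp constants or the untargeted bound of the linear case. The detection guarantee in \cite[Theorem 1]{xie} uses only the triangle inequality and holds for every $h$.

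\subsection{From Information to Distance}
Let $\xi$ be a standard Gaussian vector, let $V$ be side information independent of $\xi$, and let $Z\in\R^m$ be a function of $(V,\xi)$. Fix an event $E$ determined by $(V,\xi)$, with $\PP(E)=e^{-v}$. Write $\PP_E,\E_E$ for probability and expectation given $E$. By Jensen's inequality, every random variable $\Theta\ge0$ satisfies
\begin{equation}\label{jensen}
\E_E\log\Theta\le\log\E\Theta+v.
\end{equation}
Define
\[
W^2=\inf\E_E\norm{\xi-\xi'}^2<\infty,
\]
where the infimum is over couplings in which, under $\PP_E$, the vector $\xi'$ is standard Gaussian and independent of $(V,Z)$.

Write $\xi=\sqrt3\sum_{j\ge1}2^{-j}G_j$ with independent standard Gaussian vectors $G_j$, and let $\xi_k$ be the sum of the first $k$ terms. Given $(V,G_1,\dots,G_k)$, the law of $\xi$ is $\mathcal N(\xi_k,4^{-k}I)$. We denote the conditional density of $Z$, when it exists, by $p_k$.

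The next lemma uses Talagrand's inequality \cite{tal}: a law $\mu$ can be coupled to the standard Gaussian law $\gamma$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|\gamma)$. The sequential coupling is due to Marton \cite{marton}. Summing information over scales is in the spirit of \cite{aav}.

\begin{lemma}\label{chain}
Let $q\ge0$ be a function on $\R^m$, which may depend on $V$, with $\int q\le1$. If
\[
\E_E\log\frac{p_k(Z)}{q(Z)}\le B+km\log2\qquad\text{for all }k\ge1,
\]
then $W^2\le3(B+2m\log2+v)$.
\end{lemma}

\begin{proof}
Under $\PP_E$, let $I_k$ be the relative entropy of the law of $(V,Z,G_1,\dots,G_k)$ with respect to the product of the law of $(V,Z)$ and $\gamma^{\otimes k}$. Thus $I_0=0$. Replacing the first factor by another measure of mass at most one cannot decrease this quantity. Use the measure $\PP_V\otimes q(z)\,dz$, where $\PP_V$ is the unconditioned law of $V$. Conditioning on $E$ multiplies densities by at most $e^v$, so $I_k\le v+B+km\log2$.

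By the chain rule, $I_k-I_{k-1}$ is the mean relative entropy, with respect to $\gamma$, of the law of $G_k$ given $(V,Z,G_1,\dots,G_{k-1})$. Apply Talagrand's inequality to these conditional laws, using fresh randomness for each coupling. We get vectors $G_k'$ with $\E_E\norm{G_k-G_k'}^2\le2(I_k-I_{k-1})$. Each $G_k'$ has law $\gamma$ given $V$, $Z$ and all earlier $G_j,G_j'$. Hence $\xi'=\sqrt3\sum2^{-k}G_k'$ is admissible, and convexity gives
\[
W^2\le6\sum_{k\ge1}2^{-k}(I_k-I_{k-1})=3\sum_{k\ge1}2^{-k}I_k\le3(B+2m\log2+v).
\]
\end{proof}

\subsection{Classifiers with Lipschitz Compression Functions}
Let $\psi(y)=y/\max(\norm y,\sqrt N/2)$. This is a rescaled projection onto a ball, so it is $(2/\sqrt N)$-Lipschitz. We bound $p_k$ by the two-point argument that Kaufman \cite{kaufman} used for random projections.

\begin{lemma}\label{lip}
Let $h$ be of type (L), let $M\le N/8$, and let $0<s\le1$. Let $T_0,T_1,T_2$ be standard Gaussian vectors in $\R^N$, independent of each other and of $(A,g)$. Put
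\[
V=(A,g,T_0),\quad \xi=(T_1,T_2),\quad T=\sqrt{1-s^2}\,T_0+sT_1,\quad Z=h(\psi(T)).
\]
Then $W^2\le C\big(M\log(2+L/\sqrt N)+v\big)$.
\end{lemma}

\begin{proof}
Fix $k$ and put $\sigma=s2^{-k}$. Let $(\tilde T,\tilde Z)$ be a conditionally independent copy of $(T,Z)$ given $(V,\xi_k)$. We have
\[
\delta:=\norm{\psi(T)-\psi(\tilde T)}\ge\frac{\dist(\tilde T,\R T)}{\max(\norm{\tilde T},\sqrt N/2)}.
\]
Given $(V,\xi_k,T)$, the numerator is $\sigma$ times a noncentral chi variable with $N-1$ degrees of freedom, so it stochastically dominates $\sigma\chi_{N-1}$. Also $\E\chi_{N-1}^{-2M}=\prod_{j=1}^M(N-1-2j)^{-1}\le(2/N)^M$. Unconditionally $\tilde T$ is standard Gaussian, so the denominator has $2M$-th moment at most $(3N)^M$. By Cauchy--Schwarz, $\E\delta^{-M}\le6^{M/2}\sigma^{-M}$.

Given $(T,\tilde T,g)$, the vector $Z-\tilde Z$ is Gaussian with covariance $\delta^2I$. If $\varphi_\epsilon$ is the $\mathcal N(0,\epsilon I)$ density, it follows that
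\[
\E\varphi_\epsilon(Z-\tilde Z)\le(2\pi)^{-M/2}\E\delta^{-M}\le\sigma^{-M}.
\]
The left side equals $(2\pi)^{-M}\E\int|\hat\mu(\omega)|^2e^{-\epsilon\norm\omega^2/2}d\omega$, where $\mu$ is the law of $Z$ given $(V,\xi_k)$. Let $\epsilon\downarrow0$. By monotone convergence and Plancherel's theorem, $p_k$ exists and $\E p_k(Z)=\E\int p_k^2\le\sigma^{-M}$. So \eqref{jensen} gives
\begin{equation}\label{lp}
\E_E\log p_k(Z)\le M\log(2^k/s)+v.
\end{equation}

Given $V$, the vector $Z$ is a $b$-Lipschitz function of $\xi$, where $b=2s(\norm A+L)/\sqrt N$. Let $q$ be the $\mathcal N(\E[Z|V],b^2I)$ density, and let $R=\norm{Z-\E[Z|V]}/b$. The Gaussian Poincar\'e inequality gives $\E[R^2|V]\le M$. Gaussian concentration then gives $\E e^{R^2/8}\le2e^{M/4}$. Concentration and $\E\norm A\le2\sqrt N$ also give $\E b^M\le(Cs(1+L/\sqrt N))^M$. Two applications of \eqref{jensen} yield
\[
-\E_E\log q(Z)=\tfrac M2\log2\pi+\E_E\big[M\log b+\tfrac12R^2\big]\le M\log\big(Cs(1+L/\sqrt N)\big)+5v.
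\]
Add this to \eqref{lp}. The scale $s$ cancels, and Lemma~\ref{chain} applies.
\end{proof}

\subsection{Classifiers with Polynomial Compression Functions}
A polynomial map can be arbitrarily ill-conditioned, and its values can lie arbitrarily close to a curved hypersurface. A Gaussian $q$ is then of no use. We build $q$ from the complex fibers of the map instead.

We first need a standard Crofton--B\'ezout estimate in Gaussian form. The proof follows Kane's argument for $m=1$ \cite{kane}. Write $J_F=\det(dF\,dF^*)^{1/2}$. Integrals over submanifolds are with respect to the induced volume.

\begin{lemma}\label{crofton}
Let $F:\R^n\to\R^m$ be a polynomial map of degree at most $D$ with $J_F>0$ everywhere. For all $z\in\R^m$, $x\in\R^n$ and $\tau>0$,
\[
\int_{F^{-1}(z)}e^{-\norm{y-x}^2/(2\tau)}\,dy\le D^m(2\pi\tau)^{(n-m)/2}.
\]
\end{lemma}

\begin{proof}
We may take $x=0$ and $\tau=1$. Let $a(z)$ be the integral of the standard Gaussian density over $F^{-1}(z)$. Let $G$ be an $n\times(m+1)$ standard Gaussian matrix, and put $F_G(o)=F(Go)$ for $o$ in the unit sphere $S^m$. By B\'ezout's theorem, each value of $F_G$ has at most $2D^m$ nondegenerate preimages. For $f\ge0$, the area formula gives
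\[
\int_{S^m}f(F_G(o))\,|\det dF_G(o)|\,do\le2D^m\int f.
\]
The vector $Go$ is standard Gaussian and independent of $G|_{o^\perp}$. An $m\times m$ standard Gaussian matrix has mean absolute determinant $\prod_{j\le m}\E\chi_j=2(2\pi)^{m/2}/|S^m|$. The left side therefore has mean $2(2\pi)^{m/2}\E[f(F(\xi))J_F(\xi)]$, which is $2(2\pi)^{m/2}\int fa$ by the coarea formula. Hence $a\le D^m(2\pi)^{-m/2}$ almost everywhere. By the implicit function theorem $a$ is lower semicontinuous, so the bound holds everywhere.
\end{proof}

\begin{lemma}\label{poly}
Let $Z=H(\xi)$, where $H:\R^n\to\R^m$ is a fixed polynomial map of degree at most $D$ and there is no side information. Then $W^2\le CmD(1+v)$.
\end{lemma}

\begin{proof}
\emph{1) Removing singularities.} Extend $H$ to $\C^n$, and put $\Gamma=dH\,dH^*$ and $J=(\det\Gamma)^{1/2}$. We may assume that $n>m$ and $\inf_{\C^n}J>0$. Indeed, the map $(\xi,\zeta)\mapsto H(\xi)+\epsilon\zeta$ on $\R^{n+m}$ has these properties. The lemma for this map gives a standard Gaussian $\xi'_\epsilon$, independent of $H(\xi)+\epsilon\zeta$ under $\PP_E$, with a distance bound that does not depend on $\epsilon$. The laws of $(\xi,\zeta,\xi'_\epsilon)$ have fixed marginals. They thus have a weak limit point as $\epsilon\to0$, and it retains both the independence and the bound.

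\emph{2) The densities $p_k$.} These exist since $J>0$. Apply the coarea formula and Lemma~\ref{crofton} conditionally on $\xi_k$. As $\int p_k=1$, we get $\E[p_k(Z)J(\xi)]\le(2^kD/\sqrt{2\pi})^m$. Hence
\begin{equation}\label{pp}
\E_E\log\big(p_k(Z)J(\xi)\big)\le m\log(2^kD/\sqrt{2\pi})+v.
\end{equation}

\emph{3) The function $q$.} For $z\in\R^m$, the set $\Lambda_z=\{y\in\C^n:H(y)=z\}$ is a closed complex submanifold of real dimension $2(n-m)$, or is empty. Put $Q=D^m(6\pi)^{m/2}$ and
\[
\Phi_\tau(x,y)=\frac{e^{-\norm{y-x}^2/(2\tau)}}{(2\pi\tau)^{n-m}},\qquad
q_x(z)=\frac1Q\int_{\Lambda_z}\frac{\Phi_3(x,y)}{J(y)}\,dy,\qquad
q=\int_{\R^n}q_x\,\gamma(dx).
\]
We check that $\int q_x\le1$. Let $\Sigma=\{\im H=0\}\subset\R^{2n}$. As real maps, $(\re H,\im H)$ has Jacobian $\det\Gamma$, and $\im H$ has Jacobian $(\det\re\Gamma)^{1/2}$. Since $\re\Gamma=(\Gamma+\bar\Gamma)/2$ and $\log\det$ is concave, $\det\re\Gamma\ge\det\Gamma$. The restriction of $\re H$ to $\Sigma$ therefore has Jacobian $\det\Gamma/(\det\re\Gamma)^{1/2}\le J$. The coarea formula on $\Sigma$, followed by Lemma~\ref{crofton} for $\im H$, gives
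\[
\int_{\R^m}q_x(z)\,dz\le\frac1Q\int_\Sigma\Phi_3(x,y)\,dy\le1.
\]

\emph{4) A lower bound on $q$.} Fix $x\in\R^n$ and $z=H(x)$. Let $Y_\tau$ be Brownian motion on $\Lambda_z$ started at $x$. Complex submanifolds are minimal, so $dY=P(Y)\,dB$. Here $B$ is standard Brownian motion in $\R^{2n}=\C^n$, and $P$ is the orthogonal projection onto the tangent space. As $P$ is bounded and $\Lambda_z$ is closed, $Y$ exists for all time and is a square-integrable martingale. We need two facts about $Y_3$.

First, $Y_3$ has density at most $\Phi_3(x,\cdot)$ on $\Lambda_z$. This is a heat kernel comparison of Cheng, Li and Yau \cite{cly}; we include a proof by Huisken's computation \cite{huisken}. For fixed $y'$, the function $\phi(\tau,y)=\Phi_{3-\tau}(y,y')$ satisfies
\[
\partial_\tau\phi+\tfrac12\tr(P\nabla^2\phi)=-\frac{\norm{(I-P)(y-y')}^2}{2(3-\tau)^2}\,\phi\le0.
\]
By It\^o's formula, $\E\Phi_{3-\tau}(Y_\tau,y')\le\Phi_3(x,y')$ for $\tau<3$. Integrate over $y'\in\Lambda_z$ against a continuous $f\ge0$ of compact support. As $\tau\uparrow3$, the kernel $\Phi_{3-\tau}$ is an approximate identity on $\Lambda_z$, locally uniformly. Fatou's lemma gives $\E f(Y_3)\le\int_{\Lambda_z}f\,\Phi_3(x,\cdot)$, as claimed.

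Second, $\E\log J(Y_3)\le\E\log J(x+B_3)$. Indeed, $J^2$ is the sum of the squared moduli of the maximal minors of $dH$. So $\log J$ is plurisubharmonic. It is also smooth, bounded below and of logarithmic growth. The function $\phi(\tau,y)=\E\log J(y+B_{3-\tau})$ is plurisubharmonic in $y$ too, and
\[
\partial_\tau\phi+\tfrac12\tr(P\nabla^2\phi)=-\tfrac12\tr\big((I-P)\nabla^2\phi\big)\le0,
\]
because the normal space is a complex subspace. Thus $\phi(\tau,Y_\tau)$ is a supermartingale, which proves the claim.

For $x'\in\R^n$, the first fact gives
\[
Q\,q_{x'}(z)\ge\E\frac{\Phi_3(x',Y_3)}{\Phi_3(x,Y_3)J(Y_3)}.
\]
Apply Jensen's inequality, the identity $\E Y_3=x$, and the second fact. With $F(x)=\E\log J(x+B_3)-\log J(x)$, we obtain
\[
-\log\big(q_{x'}(H(x))J(x)\big)\le\log Q+\tfrac16\norm{x-x'}^2+F(x).
\]
Take $(x,x')=(\xi,\xi')$ for any coupling in the definition of $W$. Since $\xi'$ has law $\gamma$ and is independent of $Z$, Jensen's inequality gives $\E_E\log q(Z)\ge\E_E\log q_{\xi'}(Z)$. Therefore
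\begin{equation}\label{pq}
-\E_E\log\big(q(Z)J(\xi)\big)\le\log Q+\tfrac16W^2+\E_EF(\xi).
\end{equation}

\emph{5) The growth of $J$.} Put $\nu=mD$. We show that $\E e^{F(\xi)/(8\nu)}\le C$. Let $f\ne0$ be a complex polynomial of degree at most $\nu$, and let $\tilde\xi$ be an independent copy of $\xi$. Let $(a,b)$ be $(1/2,\sqrt3/2)$ or $(2,\mathrm i\sqrt3)$. We claim that
\begin{equation}\label{ratio}
\E\big|f(a\xi+b\tilde\xi)/f(\xi)\big|^{1/(4\nu)}\le C.
\end{equation}
In both cases $(a,b)=(\cos\alpha,\sin\alpha)$ for a complex $\alpha$, and $\beta=e^{\mathrm i\alpha}$ satisfies $1/4\le|\beta|\le1$. Put $\xi(\vartheta)=\xi\cos\vartheta+\tilde\xi\sin\vartheta$. By rotation invariance, the ratio in \eqref{ratio} has the law of $f(\xi(\vartheta+\alpha))/f(\xi(\vartheta))$, with $\vartheta$ uniform on $[0,2\pi]$. Let $\omega=e^{\mathrm i\vartheta}$. Almost surely $\omega^\nu f(\xi(\vartheta))$ is a nonzero polynomial in $\omega$, with at most $2\nu$ roots $\omega_j$. The ratio has modulus
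\[
|\beta|^{-\nu}\prod_j\frac{|\beta\omega-\omega_j|}{|\omega-\omega_j|}\le4^\nu\prod_j\Big(1+\frac2{|\omega-\omega_j|}\Big).
\]
The mean of $(1+2/|\omega-\omega_j|)^{1/2}$ over the unit circle is bounded uniformly in $\omega_j\in\C$. H\"older's inequality gives \eqref{ratio}.

Now write $\xi+B_3=2\xi^{(1)}+\mathrm i\sqrt3\,\xi^{(2)}$. Here $\xi^{(1)}=(\xi+\sqrt3\,\tilde\xi)/2$, and $\xi,\tilde\xi,\xi^{(2)}$ are independent standard Gaussian vectors. The two cases of \eqref{ratio} and Cauchy--Schwarz give
\[
\E\big|f(\xi+B_3)/f(\xi)\big|^{1/(8\nu)}\le C.
\]
Apply this to $f_G(y)=\det(dH(y)G)$, where $G$ is an independent $n\times m$ standard complex Gaussian matrix. By unitary invariance, $\E_G\log|f_G(y)|-\log J(y)$ is a finite number that does not depend on $y$. So $F(x)=\E_{G,B}\log|f_G(x+B_3)/f_G(x)|$, and Jensen's inequality gives $\E e^{F(\xi)/(8\nu)}\le C$. By \eqref{jensen}, $\E_EF(\xi)\le CmD(1+v)$.

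\emph{6) Conclusion.} Adding \eqref{pp} and \eqref{pq} gives
\[
\E_E\log\frac{p_k(Z)}{q(Z)}\le km\log2+m\log(\sqrt3D^2)+\tfrac16W^2+CmD(1+v).
\]
Lemma~\ref{chain} yields $W^2\le\frac12W^2+CmD(1+v)$. Since $W$ is finite, the lemma follows.
\end{proof}

\subsection{Targeted Attacks and Random Noise}
We now prove Theorem~\ref{main}.

\begin{proof}
1) We may assume $x\ne t$. Replacing $h$ by $h(\norm x\,\cdot)/\norm x$, which has the same type and parameters, we may take $\norm x=\norm t=1$. We may also assume $K\le c_0N$ for a small absolute constant $c_0$. Otherwise $\eta\ge1$ once $C_0\ge c_0^{-1/2}$, and $w=t-x$ works. In particular $M\le N/8$.

For type (L), put $H=h\circ\psi$. For type (P), let $h_j$ be the homogeneous part of $h$ of degree $j$, and put
\[
H(y)=\Big(\norm y^2,\ \sum_{D-j\text{ even}}\norm y^{D-j}h_j(y),\ \sum_{D-j\text{ odd}}\norm y^{D-1-j}h_j(y)\Big).
\]
This is a polynomial map with $2M+1$ coordinates and degree at most $2D$. In both cases, for $\norm y\ge\sqrt N/2$, the value $H(y)$ determines $h(y/\norm y)$.

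We first treat a Gaussian pair. Let $\theta$ be the angle between $x$ and $t$. Put $s=\sqrt{1-\max(\cos\theta,0)}$, $a=\min(\cos\theta,0)$ and $b=\sqrt{1-a^2}$. Both $s$ and $\sin\theta$ are at most $\norm{t-x}$. With $T_0,T_1,T_2$ independent standard Gaussian vectors, independent of $h$, set
\[
T=\sqrt{1-s^2}\,T_0+sT_1,\qquad X=\sqrt{1-s^2}\,T_0+s(aT_1+bT_2).
\]
These are standard Gaussian vectors with correlation $\cos\theta$. Take $\xi=(T_1,T_2)$ and $Z=H(T)$, and let $V$ consist of $T_0$ and the randomness of $h$. Let $\Delta=\dist(X,H^{-1}(Z))$.

The function $f(y)=\dist(\sqrt{1-s^2}\,T_0+sy,H^{-1}(Z))$ is $s$-Lipschitz, is determined by $(V,Z)$, and vanishes at $T_1$. Consider any event $E$ and any coupling $\xi'=(T_1',T_2')$ in the definition of $W$. Under $\PP_E$, both $T_1'$ and $aT_1'+bT_2'$ are standard Gaussian and independent of $(V,Z)$. Hence
\[
\E_E\Delta\le\E_Ef(aT_1'+bT_2')+s\E_E\norm{\xi-\xi'}=\E_Ef(T_1')+s\E_E\norm{\xi-\xi'}\le2s\E_E\norm{\xi-\xi'}.
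\]
Thus $\E_E\Delta\le2sW$. Take $E=\{\Delta>C_1s\sqrt K\}$. If $\PP(E)>e^{-u}/2$, then $v\le2u$, and Lemma~\ref{lip} gives $W\le C\sqrt K$ for type (L). This is a contradiction when $C_1$ is large. For type (P), make the same argument conditionally on $V$, using Lemma~\ref{poly}. In both cases
\begin{equation}\label{tail}
\PP\big(\Delta>C_1\sqrt K\norm{t-x}\big)\le e^{-u}/2.
\end{equation}

We now pass to the sphere. Write $X=T\cos\theta+G\sin\theta$, with $G$ standard Gaussian and independent of $(T,h)$. Let $G^\perp$ be the component of $G$ orthogonal to $T$, and put
\[
t^*=T/\norm T,\qquad x^*=t^*\cos\theta+(G^\perp/\norm{G^\perp})\sin\theta.
\]
The pair $(x^*,t^*)$ is a uniformly rotated copy of $(x,t)$, independent of $h$. By isotropy it suffices to prove the statement for this pair. The variable $\langle G,t^*\rangle$ is standard normal, and $\norm T$ and $\norm{G^\perp}$ have laws $\chi_N$ and $\chi_{N-1}$. Since $u\le c_0N$, Gaussian concentration shows that with probability at least $1-e^{-u}/2$ we have $\norm T\ge3\sqrt N/4$ and
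\[
\big\lVert X-\norm Tx^*\big\rVert\le\big(|\langle G,t^*\rangle|+|\norm{G^\perp}-\norm T|\big)\sin\theta\le C\sqrt u\,\norm{t-x}.
\]
Combine this with \eqref{tail}. With probability at least $1-e^{-u}$, there is a point $Y$ with $H(Y)=H(T)$ and
\[
\big\lVert Y-\norm Tx^*\big\rVert\le C\sqrt K\norm{t-x}\le\sqrt N/4,
\]
provided $c_0$ is small. Then $\norm Y\ge\sqrt N/2$, so $\psi(Y)$ is a unit vector and $h(\psi(Y))=h(t^*)$. Since $x^*=\psi(\norm Tx^*)$, we have $\norm{\psi(Y)-x^*}\le2C\sqrt{K/N}\norm{t-x}$. Take $w=\psi(Y)-x^*$.

2) Condition on $w$. The point $y$ is a nearest point to $x+w$ on the sphere of radius $\norm{c_1}$, so $\norm{y-c_1}\le2(l+\norm{x-c_1})<r/\eta$. Apply part 1 with signal $c_1$ and target $y$. It gives a point of $\mathcal S_1$ with the same features as $y$.

3) Let $x'$ be a nearest point to $x$ with $\norm{x'}=\norm t$. Then $\norm{x'-x}=|\norm t-\norm x|$ and $\norm{t-x'}\le2\norm{t-x}$. Apply part 1 to $(x',t)$.
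\end{proof}

\section{Extremal Examples}
We show that the logarithm for type (L) is necessary, that a power of $D$ is necessary for type (P), and that the term $Ay$ in type (L) cannot be dropped. The last example is in the spirit of the tree maps of Alpert and Guth \cite{ag}.

\begin{theorem}\label{lower}
Let $x,t\in\R^N$ be orthogonal vectors of the same positive norm.\\
1) For $M\ge3$, $\kappa\ge0$ and all sufficiently large $N$, some $h$ of type (L) with $L=\kappa\sqrt N$ satisfies $d(x,t)\ge c\sqrt{(M/N)\log(2+\kappa)}\,\norm{t-x}$ with probability at least $c$.\\
2) For $M\ge3$, $D\ge1$ and all sufficiently large $N$, some $h$ of type (P) satisfies $d(x,t)\ge cD^{1/3}\sqrt{M/N}\,\norm{t-x}$ with probability at least $c$.\\
3) For every $N\ge2$, some isotropic ReLU network $h:\R^N\to\R^2$ satisfies $d(x,t)\ge\norm{t-x}/2$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
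Scale so that $\norm x=\norm t=\sqrt N$. Let $U$ be a uniformly random orthogonal matrix, and put $(X,T)=(Ux,Ut)$. For $h(y)=Ay$, the distance $d(x,t)$ is the length of the projection of $t-x$ onto a random $M$-dimensional subspace. This settles parts 1 and 2 for bounded $\kappa$ and $D$, so we assume that they are large.

Choose $b=\lfloor M/3\rfloor$ disjoint blocks of $n$ coordinates, with $n$ large, and index each block by $1,\dots,n$. Define $\lambda$ by $\PP(|\mathcal N(0,1)|>\lambda)=1/n$, so that $\lambda^2\sim2\log n$. Call a block \emph{good} if it has an index $i$ with
\[
|T_i|>\lambda+1/\lambda,\qquad|X_i|<\lambda/2,\qquad|T_j|<\lambda\ \text{ for }j\ne i.
\]
As $N\to\infty$, the coordinates of $X$ and $T$ in a block converge in law to independent standard normal variables. For such variables, the probability of being good tends to $e^{-2}>1/8$ as $n\to\infty$. So for large $n$ and then large $N$, the expected number of good blocks is at least $b/8$. With probability at least $1/16$, there are at least $b/16$ of them. We work on this event.

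For a function $\varphi\ge0$, let $h_0(Y)$ list the three features $\sum_j\varphi(Y_j)(1,j,j^2)$ of each block, padded with zeros. Their inner product with the vector $(1-i^2,2i,-1)$, whose norm is at most $3n^2$, is
\[
\ell_i(Y)=\sum_j\big(1-(j-i)^2\big)\varphi(Y_j)\le\varphi(Y_i).
\]

1) Take $n=\lfloor\kappa^{1/6}\rfloor$ and $\varphi(a)=n^3\max(|a|-\lambda,0)$. Then $h_0$ is $n^6$-Lipschitz, so $h(y)=Ay+\sqrt N h_0(Uy)$ has the required type. In a good block $\ell_i(T)\ge n^3/\lambda$. For any $Y$, either $|Y_i-X_i|>\lambda/2$ or $\ell_i(Y)\le0$. In the second case the features of $Y$ and $T$ in this block differ by at least $n/(3\lambda)\ge\lambda/2$. Hence
\[
\norm{Y-X}^2+\norm{h_0(Y)-h_0(T)}^2\ge b\lambda^2/64.
\]
Outside an event of probability $1/32$, we have $\norm A\le C\sqrt N$ and $\norm{A(x-t)}\le C\sqrt{MN}$. If $h(y)=h(t)$ and $Y=Uy$, then
\[
\norm{h_0(Y)-h_0(T)}=\norm{A(y-t)}/\sqrt N\le C\norm{y-x}+C\sqrt M.
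\]
As $\lambda$ is large, the two displays force $\norm{y-x}\ge c\lambda\sqrt M\ge c\sqrt{M\log(2+\kappa)}$.

2) Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lfloor D/2\rfloor$. Take $\varphi(a)=\mathsf T_k(a/\lambda)^2$ and $h(y)=h_0(Uy)$. Then $\varphi\le1$ on $[-\lambda,\lambda]$. For $|a|\ge\lambda+1/\lambda$, we have $\varphi(a)\ge\frac14(1+\sqrt2/\lambda)^{2k}\ge\frac14e^{k/\lambda}$. Choose $n=\lfloor\exp(c'D^{2/3})\rfloor$ with a small absolute constant $c'$. In a good block,
\[
\ell_i(T)\ge\tfrac14e^{k/\lambda}-n^3>1.
\]
So $h_0(Y)=h_0(T)$ implies $\varphi(Y_i)>1$, and then $|Y_i-X_i|>\lambda/2$. Summing over good blocks gives $d(x,t)^2\ge b\lambda^2/64\ge cMD^{2/3}$.

3) Put $\mu(Y)=\min_j|Y_j|$, and let $h(y)=h_0(Uy)$, where now
\[
h_0(Y)=\Big(\mu(Y),\ \sum_{j=1}^N3^{-j}\max\big(-\mu(Y),\min(Y_j,\mu(Y))\big)\Big).
\]
This map is built from linear maps, maxima and minima, so it is a ReLU network. If $\mu(Y)>0$, the ratio of its two coordinates is $\sum_j3^{-j}\operatorname{sgn}Y_j$, which determines every sign. Almost surely, the fiber through $T$ therefore lies in the orthant of $T$, and $d(x,t)^2\ge\sum_{j:X_jT_j<0}X_j^2$. The pairs $(X,T)$ and $(X,-T)$ have the same law. So with probability at least $1/2$ this sum is at least $\norm x^2/2=\norm{t-x}^2/4$.
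\end{proof}

For $M\ge3$, large $N$ and fixed confidence, Theorems~\ref{main} and~\ref{lower} determine the worst-case attack size for type (L) up to a constant factor. For type (P) they determine its dependence on $M$ and $N$. The optimal exponent of $D$ lies between $1/3$ and $1/2$, and we have not determined it.

\end{document}
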